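# An explicit linkage inverse and elementary bootstrap consistency in separable Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

González-Rodríguez and Colubi (2017) obtain bootstrap results in a separable Hilbert space from a linkage theorem: the canonical embedding into the bounded functions on the dual unit ball has a continuous left inverse, defined on the whole of that function space. A short proof of this theorem is given. The inverse is a Fourier series with clipped coefficients, and one telescoping sum shows both that the series converges and that it is continuous. No extension or selection theorem is used. The bootstrap conclusion is also proved directly, without empirical processes. It concerns the mean of i.i.d. observations with finite second moment, and exchangeable weights with sum zero whose sum of squares converges to a constant and whose largest absolute value tends to zero, both in probability.

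*Keywords:* Bootstrap methods; Consistency; Hilbert spaces; Continuous retraction; Exchangeable weights

## 1. Introduction

Inference on functional data is often formulated in a separable Hilbert space $\mathcal H$ and calibrated by resampling. General bootstrap theorems, however, are usually stated for empirical processes in a space $l^\infty(\mathcal F)$ of bounded functions (Giné and Zinn, 1990; Præstgaard and Wellner, 1993). González-Rodríguez and Colubi (2017, Theorem 1) connect the two settings by showing that the canonical embedding $D:\mathcal H\to l^\infty(\mathcal F)$, with $\mathcal F$ the dual unit ball, has a continuous left inverse. Limit theorems can then be carried back to $\mathcal H$.

Since $D$ is an isometry, inverting it on its range is immediate. The difficulty is to extend that inverse continuously to all of $l^\infty(\mathcal F)$. The standard tools are the extension theorem of Dugundji (1951) and the selection theorem of Bartle and Graves (1952), whose usual proofs rest on paracompactness and partitions of unity. For a separable range, the partition of unity can be replaced by a weighted average of a dense sequence. That classical variant still defines the mapping separately on and off the range, normalizes weights that degenerate at the range, and needs a continuity argument for each case.

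Here the inverse will be given by one formula and checked by one estimate. Its ingredients have two precedents. Describing a vector by its distances to a nested sequence of subspaces is the method of Kadec (1953); see also Klee and Long (1957). Modifying coordinates by a threshold read from the tail underlies the retraction of $l^\infty$ onto $c_0$ (Lindenstrauss, 1964). The formula itself has not been found in the literature.

The linkage leaves the probabilistic work to empirical process theory, so a direct proof of bootstrap consistency will be given as well. The conditions on the weights are of the type used by Mason and Newton (1992) for real data. The plan of deducing the conditional limit from the unconditional one is due to Arenal-Gutiérrez and Matrán (1996), who use zero-one laws. It will be carried out by matching two samples, in the spirit of the couplings of Hájek (1961) and Bickel and Freedman (1981).

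The paper is arranged as follows. Section 2 states the linkage theorem and the consistency theorem. Section 3 illustrates the latter with the usual resampling schemes. Section 4 contains the proofs of the two theorems, which are independent of each other, and Section 5 closes with some remarks.

## 2. Linkage and bootstrap in separable Hilbert spaces

Let $(\mathcal H,\langle\cdot,\cdot\rangle)$ be a real separable Hilbert space with norm $\|\cdot\|$, and let $\mathcal F$ be the closed unit ball of its dual. Write $l^\infty(\mathcal F)$ for the space of all bounded functions $g:\mathcal F\to\mathbb R$, normed by $\|g\|_{\mathcal F}=\sup_{f\in\mathcal F}|g(f)|$.

Fix an orthonormal basis $e_1,e_2,\ldots$ of $\mathcal H$, continued by zeros if the dimension is finite, and put $f_k=\langle\cdot,e_k\rangle\in\mathcal F$. For $g\in l^\infty(\mathcal F)$ and $k\ge1$, define

$$
t_k(g)=\sup\{|g(f)| : f\in\mathcal F,\ f(e_j)=0\text{ for all }j<k\}.
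$$

These suprema are taken over decreasing non-empty sets, so $t_k(g)\ge t_{k+1}(g)\ge0$. Let $b_k(g)$ be the number $g(f_k)$ clipped at the level $r_k(g)$, that is,

$$
r_k(g)=\sqrt{t_k(g)^2-t_{k+1}(g)^2},\qquad
b_k(g)=\max\bigl\{-r_k(g),\,\min\{g(f_k),r_k(g)\}\bigr\}.
$$

The first result is Theorem 1 of González-Rodríguez and Colubi (2017), with the inverse made explicit.

**Theorem 1.** *Define $D:\mathcal H\to l^\infty(\mathcal F)$ by $D(h)(f)=f(h)$. Then*

*(a) $D$ is continuous.*

*(b) The series*

$$
D^{-1}(g)=\sum_{k=1}^\infty b_k(g)\,e_k \tag{1}
$$

*defines a continuous mapping $D^{-1}:l^\infty(\mathcal F)\to\mathcal H$, and $D^{-1}(D(h))=h$ for every $h\in\mathcal H$.*

Now let $X,X_1,X_2,\ldots$ be i.i.d. $\mathcal H$-valued random elements with $E\|X\|^2<\infty$, and let $Z_X$ be centred Gaussian with the covariance operator of $X$. A bootstrap statistic is said to converge *weakly a.s.* if it converges weakly in $\mathcal H$ when the data are held fixed, for almost every realization of $(X_1,X_2,\ldots)$.

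**Theorem 2.** *For each $n$, let $a_n=(a_{n1},\ldots,a_{nn})$ be a real random vector independent of the data. Assume that, for a constant $c\ge0$,*

- *(W1) $a_n$ is exchangeable and $\sum_i a_{ni}=0$;*
- *(W2) $\sum_i a_{ni}^2\to c^2$ in probability;*
- *(W3) $\max_i|a_{ni}|\to0$ in probability.*

*Then $\sum_{i=1}^n a_{ni}X_i\to cZ_X$ weakly a.s.*

## 3. Illustration: the usual bootstrap methods

The assumptions on the data are those of Section 2, and $\bar X_n$ denotes the sample mean. All indices, multipliers and weights are drawn independently of the data.

**Corollary 1.** *The following limits hold weakly a.s.*

*(a) Naive bootstrap and arbitrary sample size. If $m=m_n\to\infty$ and $I_1,\ldots,I_m$ are independent and uniform on $\{1,\ldots,n\}$, then*

$$
\frac1{\sqrt m}\sum_{j=1}^m(X_{I_j}-\bar X_n)\to Z_X .
$$

*(b) Wild bootstrap. If $\xi_1,\xi_2,\ldots$ are i.i.d. with mean $0$ and variance $1$, then*

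$$
\frac1{\sqrt n}\sum_{i=1}^n\xi_i(X_i-\bar X_n)\to Z_X .
$$

*The same holds with $E(X)$ in place of $\bar X_n$.*

*(c) Weighted bootstrap. Let $(W_{n1},\ldots,W_{nn})$ be exchangeable and non-negative with sum $n$. If $n^{-1}\sum_i(W_{ni}-1)^2\to c^2$ in probability and $\lim_{\lambda\to\infty}\limsup_n\sup_{t\ge\lambda}t^2P(W_{n1}>t)=0$, then*

$$
\frac1{\sqrt n}\sum_{i=1}^n(W_{ni}-1)X_i\to cZ_X .
$$

*(d) Delete-$h$ jackknife. Let $\bar X_J$ be the mean over a uniformly chosen set $J$ of $n-h$ of the $n$ indices. If $h=h_n\to\infty$ and $n-h\to\infty$, then*

$$
\sqrt{\frac{n(n-h)}h}\,(\bar X_J-\bar X_n)\to Z_X .
$$

**Proof.** Each displayed statistic equals $\sum_i a_{ni}X_i$ for the weights given below, which clearly satisfy (W1).

(a) Take $a_{ni}=(M_i-m/n)/\sqrt m$, where $M_i=\#\{j:I_j=i\}$. Then

$$
\sum_i a_{ni}^2=1-\frac mn+\frac2m\sum_{j<l}\mathbf 1\{I_j=I_l\}.
$$

The indicators are pairwise independent with mean $1/n$. Hence this expression has mean $1-1/n$ and variance at most $2/n$, which gives (W2). The binomial variable $M_i$ has fourth central moment at most $m/n+3(m/n)^2$. Thus $E\sum_i a_{ni}^4\le1/m+3/n$, which gives (W3).

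(b) Take $a_{ni}=(\xi_i-\bar\xi_n)/\sqrt n$. The law of large numbers gives (W2), and (W3) follows from $nP(|\xi_1|>\varepsilon\sqrt n)\to0$ for each $\varepsilon>0$. Centring at $E(X)$ adds the term $\sqrt n\,\bar\xi_n(\bar X_n-E(X))$. Its second moment given the data is $\|\bar X_n-E(X)\|^2$, which tends to $0$ a.s.

(c) Take $a_{ni}=(W_{ni}-1)/\sqrt n$. Then (W2) is assumed. The tail condition gives $nP(W_{n1}>\varepsilon\sqrt n)\to0$ for each $\varepsilon>0$, and hence (W3).

(d) Take $a_{ni}=\sqrt{n/(h(n-h))}\,\bigl(\mathbf 1\{i\in J\}-(n-h)/n\bigr)$. Then $\sum_i a_{ni}^2=1$ and $\max_i a_{ni}^2\le1/h+1/(n-h)$. ∎

The hypotheses in (c) are those of Præstgaard and Wellner (1993), without their uniform bound on $\int_0^\infty P(W_{n1}>t)^{1/2}dt$. Their examples are therefore covered, including the double, Bayesian and urn model bootstraps and the bootstrap generated by deterministic weights.

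## 4. Technical details

### 4.1. Proof of Theorem 1

(a) The mapping $D$ is linear and $\|D(h)\|_{\mathcal F}\le\|h\|$.

(b) Each $t_k$ is $1$-Lipschitz for the supremum norm, and hence so is $t_\infty=\lim_k t_k$. In particular, the coefficients $b_k$ and the partial sums $R_N=\sum_{k\le N}b_ke_k$ are continuous. By telescoping,

$$
\sum_{k>N}b_k(g)^2\le\sum_{k>N}r_k(g)^2=t_{N+1}(g)^2-t_\infty(g)^2=:\rho_N(g)^2, \tag{2}
$$

where the functions $\rho_N\ge0$ are continuous and tend to $0$ pointwise. So (1) converges, and $\|D^{-1}(g)-R_N(g)\|\le\rho_N(g)$ for every $g$. If $g_j\to g$, then for every $N$

$$
\|D^{-1}(g_j)-D^{-1}(g)\|\le\rho_N(g_j)+\|R_N(g_j)-R_N(g)\|+\rho_N(g)\xrightarrow[j\to\infty]{}2\rho_N(g).
$$

Letting $N\to\infty$ shows that $D^{-1}$ is continuous.

Finally, let $g=D(h)$ and $v_k=\sum_{j\ge k}\langle h,e_j\rangle e_j$. Every $f$ in the definition of $t_k$ satisfies $|f(h)|=|f(v_k)|\le\|v_k\|$, with equality for $f=\langle\cdot,v_k\rangle/\|v_k\|$ when $v_k\ne0$. Thus $t_k(g)=\|v_k\|$, and $r_k(g)=|\langle h,e_k\rangle|=|g(f_k)|$. The clipping therefore changes nothing, and (1) is the Fourier series of $h$. ∎

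### 4.2. Proof of Theorem 2

The first lemma bounds the effect of changing the data in a weighted sum. The second shows that two typical samples are close after reordering.

**Lemma 1.** *Let $n\ge2$, and let $(a_1,\ldots,a_n)$ be exchangeable with $\sum_i a_i=0$ and $\sum_i a_i^2\le K^2$ for a constant $K$. For all $v_1,\ldots,v_n\in\mathcal H$,*

$$
E\Bigl\|\sum_i a_iv_i\Bigr\|^2\le\frac{K^2}{n-1}\sum_i\|v_i\|^2 .
$$

**Proof.** Put $\alpha=E(a_1^2)\le K^2/n$. Since $E(a_1\sum_i a_i)=0$, exchangeability gives $E(a_ia_j)=-\alpha/(n-1)$ for $i\ne j$. The left-hand side therefore equals

$$
\frac{\alpha}{n-1}\Bigl(n\sum_i\|v_i\|^2-\Bigl\|\sum_i v_i\Bigr\|^2\Bigr),
$$

and the bound follows. ∎

For sequences $x,y\in\mathcal H^{\mathbb N}$, let

$$
\Delta_n(x,y)=\min_\pi\Bigl(\frac1n\sum_{i=1}^n\|x_i-y_{\pi(i)}\|^2\Bigr)^{1/2},
$$

where $\pi$ runs over the permutations of $\{1,\ldots,n\}$.

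**Lemma 2.** *There is a measurable set $S\subset\mathcal H^{\mathbb N}$, containing $(X_1,X_2,\ldots)$ with probability one, such that $\Delta_n(x,y)\to0$ for all $x,y\in S$.*

**Proof.** Simple functions are dense in the $\mathcal H$-valued $L_2$ space of the law of $X$. Choose Borel mappings $q_j:\mathcal H\to\mathcal H$, each with finitely many values, such that $E\|X-q_j(X)\|^2\le j^{-2}$. Let $S$ consist of the sequences $x$ such that, for every $j$ and every value $v$ of $q_j$,

$$
\frac1n\sum_{i=1}^n\|x_i-q_j(x_i)\|^2\to E\|X-q_j(X)\|^2,\qquad
\frac1n\sum_{i=1}^n\mathbf 1\{q_j(x_i)=v\}\to P(q_j(X)=v).
$$

By the strong law of large numbers, $S$ has probability one.

Fix $x,y\in S$ and $j$. Each value occurs equally often, up to $o(n)$, in $(q_j(x_i))_{i\le n}$ and $(q_j(y_i))_{i\le n}$. Pairing equal values as far as possible gives a permutation with $q_j(x_i)=q_j(y_{\pi(i)})$ for all but $o(n)$ indices. Since $q_j$ is bounded, the triangle inequality in $\mathcal H^n$ yields $\limsup_n\Delta_n(x,y)\le2/j$. Now let $j\to\infty$. ∎

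**Proof of Theorem 2.** Put $s_n^2=\sum_i a_{ni}^2$ and $K=c+1$. Replace $a_n$ by $0$ on the event $\{s_n>K\}$, which is independent of the data and has probability tending to $0$. This preserves (W1)–(W3) and does not affect the conclusion, so it may be assumed that $s_n\le K$.

Let $\varphi:\mathcal H\to\mathbb R$ be bounded and $1$-Lipschitz, and put

$$
G_n(x)=E\varphi\Bigl(\sum_i a_{ni}x_i\Bigr),\qquad T_n=\sum_i a_{ni}X_i .
$$

Such functions determine weak convergence, so it suffices to prove that $G_n(x)\to E\varphi(cZ_X)$ for every $x\in S$.

*Step 1: removing the conditioning.* By exchangeability, $G_n$ is symmetric in $x_1,\ldots,x_n$. Lemma 1, applied to $v_i=x_i-y_{\pi(i)}$, then gives

$$
|G_n(x)-G_n(y)|\le\sqrt2\,K\,\Delta_n(x,y),\qquad n\ge2 .
$$

Fix $x\in S$ and take $y=(X_1,X_2,\ldots)$. By Lemma 2, the bounded variables $G_n(x)-G_n(y)$ tend to $0$ a.s. Taking expectations gives $G_n(x)-E\varphi(T_n)\to0$.

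*Step 2: the unconditional limit.* Centring the data does not change $T_n$, by (W1), so assume that $E(X)=0$. Fix $u\in\mathcal H$, and let $\psi$ and $\sigma^2$ be the characteristic function and the variance of $\langle u,X\rangle$. Since $\psi(t)-e^{-\sigma^2t^2/2}=o(t^2)$ as $t\to0$, condition (W3) and the bound $s_n\le K$ imply

$$
\Bigl|\prod_i\psi(a_{ni})-e^{-\sigma^2s_n^2/2}\Bigr|\le\sum_i\bigl|\psi(a_{ni})-e^{-\sigma^2a_{ni}^2/2}\bigr|\to0
$$

in probability. By (W2) and bounded convergence,

$$
Ee^{\mathrm i\langle u,T_n\rangle}=E\prod_i\psi(a_{ni})\to e^{-c^2\sigma^2/2}.
$$

Let $\Pi_N$ be the orthogonal projection onto the span of $e_1,\ldots,e_N$. Lévy's continuity theorem now gives $\Pi_NT_n\to c\,\Pi_NZ_X$ weakly. Put

$$
\varepsilon_N^2=E\|X-\Pi_NX\|^2=E\|Z_X-\Pi_NZ_X\|^2,
$$

so that $\varepsilon_N\to0$. Conditioning on the weights shows that $E\|T_n-\Pi_NT_n\|^2=E(s_n^2)\,\varepsilon_N^2\le K^2\varepsilon_N^2$. Consequently,

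$$
\limsup_n|E\varphi(T_n)-E\varphi(cZ_X)|\le(K+c)\,\varepsilon_N .
$$

Letting $N\to\infty$ and using Step 1 completes the proof. ∎

## 5. Concluding remarks

The linkage theorem has been proved for every real separable Hilbert space from Parseval's identity and the telescoping sum (2). The proof involves no distance to the range of $D$ and no partition of unity, and the continuity argument is the same at every point. Taking $N=0$ in (2) also gives $\|D^{-1}(g)\|\le\|g\|_{\mathcal F}$.

Some non-linear operation, such as the clipping, is unavoidable in infinite dimension. A bounded linear left inverse would make $D(\mathcal H)$ an infinite-dimensional complemented reflexive subspace of $l^\infty(\mathcal F)$, and the Dunford–Pettis property excludes such subspaces (Grothendieck, 1953). This fact plays no part in the proofs.

Theorem 2 and Corollary 1 are formulated here so as to cover the resampling schemes listed in the introduction of González-Rodríguez and Colubi (2017), and do not reproduce their individual statements. The consistency of these schemes is known, and the contribution is the short common proof. Their illustration in functional regression has not been revisited.
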